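\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large \textbf{Optimal rates for testing conditional mean independence under a moment condition on the response}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} We determine the minimax exponent for testing conditional mean independence of a Hilbert-valued response $Y$ from a $d$-dimensional predictor, against regression functions of smoothness $s$, when the noise is restricted only by a bound on $\E\Vert Y\Vert^p$. The result covers all $p>1$, $s>0$ and $d\geq1$. Under finite variance, the classical rate $n^{-4s/(4s+d)}$ for the explained variance is never attainable. It is replaced by $n^{-4s/(6s+d)}$, $n^{-3s/(3s+d)}$ or $n^{-(2s+d)/(2s+2d)}$, with transitions at $s=d/6$ and $s=d$. We find the exact number of moments that restores the classical exponent. The optimal test is a multiscale modification of the kernel-based conditional mean dependence statistic. The lower bounds extend to tests whose level is only pointwise asymptotic, and for $p=1$ no such test is consistent.

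\bigskip

\noindent\textbf{AMS subject classifications:} 62G10, 62C20, 46E22.

\noindent\textbf{Key words:} Conditional mean independence; Kernel method; Minimax separation rate; Heteroscedasticity; Heavy tails; Functional response.

\section{Introduction}

\noindent The hypothesis $\E(Y|X)=\E(Y)$ leaves the scale and the shape of the conditional law of $Y$ free to depend on $X$. A test of it should therefore assume little about this law. Shao and Zhang (2014) measured departures from the hypothesis by the martingale difference divergence, Lee et al.\ (2020) treated functional variables, and Lai et al.\ (2021) introduced the kernel-based conditional mean dependence measure (KCMD). Manfoumbi Djonguet and Nkiet (2022) obtained a normal limit for a reweighted estimator of KCMD, assuming nothing on the response but $\E\Vert Y\Vert^2<\infty$. Their paper leads to two questions. How powerful can a test be if it must be valid under this assumption alone? And how does the answer depend on the number of moments?

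The benchmark for power is the rate of Ingster (1993): a regression function of smoothness $s$ in dimension $d$ can be detected when its variance exceeds $n^{-4s/(4s+d)}$. Optimal regression tests were developed by Horowitz and Spokoiny (2001) and Guerre and Lavergne (2002), with errors having at least four moments. Laurent et al.\ (2012) treated Gaussian noise with known unequal variances. The recent test of Lee and Zhang (2026) is analysed with errors independent of the covariates. Fewer moments have been considered for the estimation of a mean (Cherapanamjeri et al., 2022) and for change point testing (Li et al., 2023). To our knowledge, the optimal rate under an unconditional moment bound of order $p<4$ was not known, even for $p=2$ and a real response.

We find this rate for every $p>1$. It is exact up to constants for $p\geq2$, except on one boundary between regimes, and up to logarithmic factors in all cases. Finite variance turns out to be insufficient for the classical rate at every smoothness. The main reason is that a small, unknown set of noisy regions can hide a signal spread over the whole domain.

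Several ingredients come from other problems. Hiding light cells behind heavy ones is the mechanism of the lower bound for comparing two discrete distributions (Batu et al., 2013; Chan et al., 2014), and our weights are related to the flattening of Diakonikolas and Kane (2016). For $p<2$ we combine moment matching (Lepski et al., 1999), as used in tolerant testing (Canonne et al., 2022), with the unobserved large values of Bahadur and Savage (1956). Statistics that are linear in one subsample appear in Kim and Ramdas (2024) and Lundborg et al.\ (2024). The use of Baire category follows Dembo and Peres (1994). Section 2 sets up the problem. Section 3 defines the test and states the results, which are proved in Section 4.

\section{KCMD and the separation rate}

Let $(X_i,Y_i)_{1\leq i\leq n}$ be independent copies of $(X,Y)$, where $X$ has a density $f$ on $[0,1]^d$ and $Y$ takes values in a separable Hilbert space $\mathcal{Y}\neq\{0\}$. Put $m(x)=\E(Y|X=x)$, $\mu=\E(Y)$ and
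\[
\Delta=\E\Vert m(X)-\mu\Vert^2 .
\]
Conditional mean independence is the hypothesis $\mathscr{H}_0:\Delta=0$.

For $s>0$ let $D=\lceil s\rceil-1$. The norm $\Vert h\Vert_{C^s}$ of a real or $\mathcal Y$-valued function is the maximum of the sup-norms of its partial derivatives of order at most $D$ and of the $(s-D)$-H\"older constants of those of order $D$. Given $p\geq1$ and $L\geq1$, let $\mathcal{P}$ be the set of laws satisfying the following conditions:

\medskip

\noindent $(\mathscr{C}_1):$ $\E\Vert Y\Vert^p\leq1$;

\noindent $(\mathscr{C}_2):$ $\Vert m\Vert_{C^s}\leq L$;

\noindent $(\mathscr{C}_3):$ $f\geq1/L$ and $\Vert f\Vert_{C^s}\leq L$.

\medskip

\noindent The density $f$ is unknown. Fix $\alpha\in(0,1/2)$. The \emph{separation rate} $\rho_n^*$ is the infimum of the $\rho>0$ for which some possibly randomized test has level $\alpha$ on $\{P\in\mathcal P:\Delta=0\}$ and power at least $1-\alpha$ on $\{P\in\mathcal P:\Delta\geq\rho\}$. Constants $c,C$ may change from line to line and depend on $p,s,d,L,\alpha$, but not on $n$ or $\mathcal Y$.

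The KCMD associated with a kernel $K$ equals $\E[\langle Y_1-\mu,Y_2-\mu\rangle K(X_1,X_2)]$. We use the projection kernels of the piecewise polynomial wavelets of Alpert (1993). At level $\ell\geq0$, divide $[0,1]^d$ into $M=2^{\ell d}$ dyadic cubes, and let $\mathcal V_\ell$ be the space of functions that are polynomials of degree at most $D$ on each cube. By translating and rescaling fixed bases, we obtain orthonormal bases $\{\sqrt M\psi:\psi\in\Phi_\ell\}$ of $\mathcal V_\ell$ and $\{\sqrt M\psi:\psi\in\Psi_\ell\}$ of $\mathcal V_{\ell+1}\ominus\mathcal V_\ell$. Each $\psi$ is bounded by $C$ and supported in one cube, and each cube carries a fixed number of them.

With $g=(m-\mu)f$, the KCMD of the kernel $M\sum_{\psi\in\Psi_\ell}\psi(x)\psi(x')$ is
\[
Q_\ell=M\sum_{\psi\in\Psi_\ell}\Big\Vert\int g\psi\Big\Vert^2 .
\]
Define $Q^*_\ell$ in the same way from $\Phi_\ell$. By Parseval's identity, for every $\ell_0$,
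\begin{equation}\label{pars}
Q^*_{\ell_0}+\sum_{\ell\geq\ell_0}Q_\ell=\Vert g\Vert_2^2\geq\Delta/L .
\end{equation}
Put $\sigma=s/d$. We have $\Vert g\Vert_{C^s}\leq C$, and each $\psi\in\Psi_\ell$ is orthogonal to polynomials of degree at most $D$. Taylor's formula therefore gives a constant $C_0\geq1$ such that
\begin{equation}\label{coef}
\Big\Vert\int g\psi\Big\Vert\leq\frac{C_0}{4}M^{-\sigma-1}\quad(\psi\in\Psi_\ell),\qquad Q_\ell\leq CM^{-2\sigma}.
\end{equation}

\section{Multiscale modification of KCMD and optimal rates}

Let $1<p\leq4$, and put
\[
q=\min(p,2),\qquad \nu=1-\frac1p,\qquad \gamma=\nu\,\frac{q-1}{2q-1}.
\]
The optimal exponent will be $e=\min(e_1,e_2,e_3)$, where
\[
e_1=\frac{4\sigma}{4\sigma+1},\qquad
e_2=\begin{cases}\dfrac{4\sigma\gamma}{\sigma+\gamma}&\text{if }\sigma\leq\gamma,\\[3mm]
\dfrac{2\sigma\nu}{\sigma+\nu-\gamma}&\text{if }\sigma\geq\gamma,\end{cases}\qquad
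e_3=\frac{(2\sigma+1)(1-1/q)}{\sigma+1-1/q+1/p}.
\]
The first exponent is the classical one. The second comes from many small bumps hidden by noise in other cubes, and the third from a single bump placed where the noise is concentrated. Set
\[
\overline\rho_n=\begin{cases}n^{-e}\log n&\text{if }e_3=\min(e_1,e_2),\\ n^{-e}&\text{otherwise,}\end{cases}
\qquad
\underline\rho_n=\begin{cases}n^{-e}&\text{if }p\geq2,\\ n^{-e}(\log n)^{-2}&\text{if }p<2.\end{cases}
\]

We now define the statistic. The pairs $(X_{2i-1},Y_{2i-1}-Y_{2i})$ are independent copies of a pair $(X,Z)$ with $\E(Z|X)=m(X)-\mu$ and $\E\Vert Z\Vert^p\leq2^p$. Let $N=n/16$. Take four disjoint groups $\Pi_1,\dots,\Pi_4$ of these pairs, with independent Poisson$(N)$ sizes. If there are too few pairs, the statistic is set to $0$. For a basis function $\psi$, write
\[
S_j(t)=\sum_{(X,Z)\in\Pi_j}\psi(X)\,Z\,\one\{\Vert Z\Vert\leq t\},\qquad S_j=S_j(\infty).
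\]
To a level with $M$ cubes we attach the numbers
\begin{gather*}
a=M^{-\sigma},\quad k=N/M,\quad r=\min(1,k),\quad \kappa=\max(1,k)^{p/q-1},\quad G=(N\kappa)^{1/p},\\
\tau_0=\big\{aNk\,(rN)^{-1/q}\big\}^{1/(1+p-p/q)},\qquad u_0=\big\{(ka)^2G^{p/2}\big\}^{1/(2+p/2)} .
\end{gather*}
Call the level \emph{dense} if $p>2$ and $k>1$. At a dense level take $u=C_0u_0$ and $\tau=C_0\max(\tau_0,u_0)$. At any other level take $u=\tau=C_0\tau_0$. A function $\psi\in\Psi_\ell$ supported in the cube $I$ receives the weight
\[
\omega=\one\Big\{\sum_{(X,Z)\in\Pi_3}\one_I(X)\min(\Vert Z\Vert^2,u^2)\leq u^2\Big\}\;\one\big\{\Vert S_4(u)\Vert\leq u\big\}.
\]
Let $\ell_0$ be the first level with $M^{-2\sigma-1}\leq N^{-e_3}$, and let $\mathcal L$ be the set of levels $\ell\geq\ell_0$ with $M^{-2\sigma}>N^{-e}$. The test statistic is
\[
T_n=\widehat Q^*_{\ell_0}+\sum_{\ell\in\mathcal L}\widehat Q_\ell,
\]
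where
\[
\widehat Q^*_{\ell}=\frac1{Nk}\sum_{\psi\in\Phi_{\ell}}\langle S_1,S_2\rangle,\qquad
\widehat Q_\ell=\frac1{Nk}\sum_{\psi\in\Psi_\ell}\omega\,\langle S_1,S_2(\tau)\rangle .
\]
Only one factor of each product is truncated, so the products remain centered under $\mathscr H_0$ however skewed the noise is. The weights switch off the cubes that appear noisy. Working with the details $\Psi_\ell$ ensures that, under the alternative, the truncation bias is multiplied by the small coefficients in \eqref{coef}.

\begin{thm}\label{up}
Let $1<p\leq4$. There are constants $C_1,C_2$ such that, for large $n$ and all laws satisfying $(\mathscr{C}_1)$ to $(\mathscr{C}_3)$,
\[
P(T_n>C_1\overline\rho_n)\leq\alpha\ \text{ if }\Delta=0,\qquad
P(T_n>C_1\overline\rho_n)\geq1-\alpha\ \text{ if }\Delta\geq C_2\overline\rho_n .
\]
In particular, $\rho_n^*\leq C_2\overline\rho_n$.
\end{thm}

\begin{thm}\label{low}
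Let $1<p\leq4$. Then $\rho_n^*\geq c\,\underline\rho_n$ for large $n$. This holds even if $Y$ is real and $X$ is known to be uniform.
\end{thm}

\noindent Thus $\rho_n^*=n^{-e+o(1)}$ in all cases. The next statement spells out the case of finite variance and gives the number of moments that the classical theory requires.

\begin{cor}\label{cor}
(i) If $p=2$, then
\[
\rho_n^*\asymp\begin{cases}n^{-4s/(6s+d)}&\text{if }s\leq d/6,\\ n^{-3s/(3s+d)}&\text{if }d/6\leq s<d,\\ n^{-(2s+d)/(2s+2d)}&\text{if }s>d,\end{cases}
\]
and $cn^{-3/4}\leq\rho_n^*\leq Cn^{-3/4}\log n$ if $s=d$.

\noindent (ii) If $p\geq4$, then $\rho_n^*\asymp n^{-4s/(4s+d)}$.

\noindent (iii) For $p>1$, one has $\rho_n^*=n^{-4s/(4s+d)+o(1)}$ if and only if $p\geq p^*$, where
\[
p^*=4\quad\text{if }s\leq\frac d4,\qquad p^*=\max\Big\{2+\frac{d}{6s-d},\ \frac{8s}{2s+d}\Big\}\quad\text{if }s>\frac d4 .
\]
\end{cor}

\noindent The critical order $p^*$ always exceeds $2$. It is not monotone in the smoothness: it decreases from $4$ to about $2.32$, and then increases back towards $4$.

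A test based on a limit theorem controls its level only asymptotically, for each fixed null law. One might hope that this weaker requirement allows better rates. It does not.

\begin{thm}\label{point}
Let $\phi_n$ be tests such that $\limsup_n\E_P\phi_n\leq\alpha$ for each fixed $P\in\mathcal P$ satisfying $\mathscr H_0$.

\noindent (i) If $1<p\leq4$ and $\rho_n=o(\underline\rho_n)$, then
\[
\limsup_{n\to\infty}\ \inf_{P\in\mathcal P:\,\Delta\geq\rho_n}\E_P\phi_n\leq\alpha .
\]
(ii) If $p=1$, then for every $\varepsilon>0$ there is a fixed $P\in\mathcal P$ with $\Delta>0$ and $\limsup_n\E_P\phi_n\leq\alpha+\varepsilon$.
\end{thm}

\noindent\textbf{Remark 1.} A normal null limit can be had at an arbitrarily small cost in rate, by adding a dominating Gaussian term. The weights of Manfoumbi Djonguet and Nkiet (2022) play this role in their statistic. Let $b_n\to\infty$, and let $\xi\sim\mathcal N(0,1)$ be independent of the data. The proof of Theorem \ref{up} gives $T_n=O_p(\overline\rho_n)$ under every null law with bounded $f$ and $\E\Vert Y\Vert^p<\infty$. Hence $\xi+T_n/(b_n\overline\rho_n)$ tends in law to $\mathcal N(0,1)$, with no knowledge of the moment bound. By \eqref{total} below, it tends to infinity in probability, uniformly over the laws of $\mathcal P$ with $\Delta\geq b_n^2\overline\rho_n$.

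\medskip

\noindent\textbf{Remark 2.} The smoothness of $f$ is used only in \eqref{coef}. We do not treat unknown rough designs or infinite-dimensional predictors. We also leave open the exact logarithmic factor in the cases where $\underline\rho_n\neq\overline\rho_n$.

\section{Proofs}

\subsection{Proof of Theorem \ref{up}}

There are too few pairs with probability $O(1/n)$. We may therefore treat $\Pi_1,\dots,\Pi_4$ as independent Poisson processes, so that quantities attached to different cubes of one level are independent. Each cube carries a fixed number of basis functions. By the triangle inequality, we may argue as if it carried only one.

For independent centered Hilbert-valued variables, symmetrization and Jensen's inequality give
\begin{equation}\label{type}
\E\Big\Vert\sum_i\xi_i\Big\Vert^q\leq C\sum_i\E\Vert\xi_i\Vert^q .
\end{equation}
For a cube $I$, define a measure on $[0,\infty)$ by $\lambda(dy)=N\,P(X\in I,\Vert Z\Vert\in dy)$. Its total mass is at most $Lk$. Put
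\[
B=\int y^p\,d\lambda,\qquad v=\int y^q\,d\lambda,\qquad \delta=\E S_1,\qquad \delta(t)=\E S_1(t).
\]
Unlabelled sums below run over the cubes of one level. We have
\begin{equation}\label{basic}
\sum B\leq2^pN,\qquad v^{p/q}\leq C\kappa B,\qquad \E\Vert S_j-\delta\Vert^q\leq Cv .
\end{equation}
The second bound is H\"older's inequality. For the third, let $N'$ be the size of $\Pi_j$ and $\xi_i$ the summands of $S_j$. Write $S_j-\delta=\sum_{i\leq N'}(\xi_i-\E\xi_i)+(N'-N)\E\xi_1$, and use \eqref{type} and $\E|N'-N|^q\leq N$.

\medskip

\noindent\emph{Step 1: the tuning parameters.} Define $M_1,M_2,M_3$ by
\begin{equation}\label{Ms}
M_1^{-2\sigma}=N^{-e_1},\qquad M_2^{-2\sigma}=N^{-e_2},\qquad M_3^{-2\sigma-1}=N^{-e_3}.
\end{equation}
Then $M_3=o(N)$, and $M_2\leq N$ exactly when $\sigma\geq\gamma$. The levels in $\mathcal L$ satisfy $M_3\leq M<\min(M_1,M_2)$. As a function of the real variable $M$, the ratio $ka/G$ decreases and equals $1$ at $M_3$.

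Let $\zeta=(p-1)/(1+p-p/q)$, so that $\zeta/(1+\zeta)=\nu-\gamma$. The definition of $\tau_0$ gives
\[
R(M):=a\tau_0^{1-p}=\frac{(rN)^{1/q}\tau_0^{2-p/q}}{Nk}
=\begin{cases}a^2\,(M^{\sigma+\nu-\gamma}N^{-\nu})^{1+\zeta}&\text{if }M\leq N,\\ a^2\,(M^{\sigma+\gamma}N^{-2\gamma})^{1+\zeta}&\text{if }M\geq N.\end{cases}
\]
Hence $R(M_2)=N^{-e_2}$, and $R(M)<a^2$ for $M<M_2$. At $M_3$ we have $ka=G$ and $N\leq G^p$. This gives $\tau_0\leq G$ and $R(M_3)\leq G^2/(Nk)=N^{-e_3}$.

On $[M_3,M_2]$, the function $R$ is a single power of $M$ if $\sigma\geq\gamma$. If $\sigma<\gamma$, it consists of two increasing powers, because $\nu-\gamma\geq\gamma$. Unless $R$ is constant, its sum over $\mathcal L$ is thus $O(N^{-e_2}+N^{-e_3})$. If it is constant, then $e_2\geq e_3$ and the sum is $O(N^{-e_2}\log N)$. This is $O(\overline\rho_n)$, since either $e_2>e$ or $e=e_2=e_3$.

For $p>2$ let
\[
R'(M)=a^2\,(M^{2\sigma+1/2}/N)^{2p/(p+4)} .
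\]
This power of $M$ equals $N^{-e_3}$ at $M_3$ and $N^{-e_1}$ at $M_1$, so the same argument bounds its sum. Put $R_\ell=R(M)+R'(M)$ at dense levels and $R_\ell=R(M)$ at the others. We have shown that
\begin{equation}\label{sumR}
\sum_{\ell\in\mathcal L}R_\ell\leq C\overline\rho_n .
\end{equation}

Next, for $\ell\in\mathcal L$,
\begin{equation}\label{range}
4\Vert\delta\Vert\leq C_0ka\leq u\leq C_0G .
\end{equation}
The first inequality is \eqref{coef}. If $k>1$, then $u/C_0$ is a weighted geometric mean of $ka$ and $G$, and $ka\leq G$. If $k\leq1$, then $R(M)<a^2$ gives $\tau_0\geq1\geq ka$, while $\tau_0^{1+p(1-1/q)}\leq N^{1-1/q}$ gives $\tau_0\leq N^{1/p}=G$.

Finally let $A=(rN)^{1/q}\tau^{2-p/q}$. Let $A'=(N\kappa)^{1/2}u^{2-p/2}$ at dense levels and $A'=0$ otherwise. At a dense level, the definition of $u_0$ gives
\[
\kappa ka^2u_0^{-p}=(N\kappa)^{1/2}u_0^{2-p/2}/(Nk)=R'(M),
\]
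and $A\leq A'$ if $\tau=u$. At the other levels $\kappa=1$ and $u=\tau$. With \eqref{range}, we obtain in both cases
\begin{equation}\label{bal}
a\tau^{1-p}+\kappa ka^2u^{-p}+\frac{A+A'}{Nk}\leq CR_\ell,\qquad ru^2\leq C(A+A').
\end{equation}

\medskip

\noindent\emph{Step 2: the weights.} Fix $\ell\in\mathcal L$ and a cube, and put
\[
x=\int\min(y^2/u^2,1)\,d\lambda,\qquad b=u^{-p}B,\qquad w=\int_{u<y\leq\tau}y^2\,d\lambda .
\]
Since $x\leq u^{-q}v$, \eqref{basic} gives $x^{p/q}\leq C\kappa b$. Moreover,
\[
\lambda(y>u)\leq x,\qquad \E\Vert S_j(u)-\delta(u)\Vert^2\leq Cu^2x,\qquad \Vert\delta(t)-\delta\Vert\leq Ct^{1-p}B .
\]
In particular $\Vert\delta(u)\Vert\leq\Vert\delta\Vert+Cub$.

Let $\pi_3$ and $\pi_4$ be the probabilities of the two independent events in $\omega$. Markov's inequality and \eqref{range} give $\pi_3\geq1-x$ and $\pi_4\geq1-Cx-(1/4+Cb)^2$. Thus $\pi_3\pi_4\geq1/2$ when $\kappa b$ is below a small constant, and in all cases
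\begin{equation}\label{pilow}
\E\omega\geq\tfrac12-C\kappa b .
\end{equation}
In the other direction, the Laplace transform of a Poisson sum gives $\pi_3\leq\exp(1-x/2)$. We also have $\pi_4\Vert\delta(u)\Vert^2\leq Cu^2(1+x)$. This is obvious if $\Vert\delta(u)\Vert\leq2u$, and follows from Chebyshev's inequality otherwise. Using this bound when $b>1$, and $\Vert\delta(u)\Vert\leq\Vert\delta\Vert+Cub$ when $b\leq1$, we get
\[
\pi_4\Vert\delta(u)\Vert^2\leq C(1+x)\big\{\Vert\delta\Vert^2+u^2\min(1,b)\big\}.
\]
By the Cauchy--Schwarz inequality, $\E\Vert S_2(\tau)-S_2(u)\Vert^2\leq C(1+x)w$. Hence $U=\omega S_2(\tau)$ satisfies
\begin{equation}\label{U}
\E\Vert U\Vert^2\leq C\exp(-x/4)\big\{u^2x+u^2\min(1,b)+\Vert\delta\Vert^2+w\big\}\leq C(u^2+w).
\end{equation}
Here $w=0$ unless the level is dense. When $k\leq1$, dropping the weight gives
\begin{equation}\label{Usparse}
\E\Vert U\Vert^2\leq C\int\min(y,\tau)^2\,d\lambda\leq Ck\tau^2,\qquad P(U\neq0)\leq Lk .
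\end{equation}

\medskip

\noindent\emph{Step 3: the mean at one level.} Note that $Q_\ell=\sum\Vert\delta\Vert^2/(Nk)$. By independence, \eqref{pilow} and \eqref{range},
\[
\E\langle S_1,U\rangle=\E\omega\,\langle\delta,\delta(\tau)\rangle\geq\tfrac12\Vert\delta\Vert^2-C\kappa b\,(ka)^2-Cka\,\tau^{1-p}B .
\]
Summing over the cubes and using \eqref{basic} and \eqref{bal}, we find
\begin{equation}\label{mean}
\E\widehat Q_\ell\geq\tfrac12Q_\ell-CR_\ell .
\end{equation}
Under $\mathscr H_0$ every $\delta$ vanishes, so $\E\widehat Q_\ell=0$.

\medskip

\noindent\emph{Step 4: the fluctuation at one level.} Write $Nk(\widehat Q_\ell-\E\widehat Q_\ell)=V_1+V_2$, where
\[
V_1=\sum\langle S_1-\delta,U\rangle,\qquad V_2=\sum\langle\delta,U-\E U\rangle .
\]
By \eqref{type} and \eqref{basic}, $\E|V_1|^q\leq C\sum v\,\E\Vert U\Vert^q$. There are three cases.

If $p\leq2$, then \eqref{U}, \eqref{Usparse} and H\"older's inequality give $\E\Vert U\Vert^p\leq Cr\tau^p$. Therefore $\E|V_1|^p\leq CrN\tau^p=CA^p$.

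If $p>2$, we use that any finite measure $\lambda'$ on $[0,\infty)$, of total mass $|\lambda'|$, satisfies
\begin{equation}\label{cheb}
\int y^2d\lambda'\int\min(y,\tau)^2d\lambda'\leq|\lambda'|\int y^2\min(y,\tau)^2d\lambda'\leq|\lambda'|\,\tau^{4-p}\int y^pd\lambda' .
\end{equation}
The first inequality holds because both integrands are nondecreasing, and the second because $2<p\leq4$. For $k\leq1$, \eqref{Usparse} and \eqref{cheb} give $\E V_1^2\leq CkN\tau^{4-p}=CA^2$.

At a dense level, let $W=\int_{y>u}y^2d\lambda$. Then $v\leq u^2x+W$ and $w\leq W\leq u^2b$. Applying \eqref{cheb} to the restriction of $\lambda$ to $(u,\infty)$ gives $Ww\leq x\tau^{4-p}B$. From \eqref{U}, \eqref{range} and $x^2\exp(-x/4)\leq Cx^{p/2}\leq C\kappa b$, we get
\[
u^2x\,\E\Vert U\Vert^2\leq C\big(\kappa u^4b+u^2\Vert\delta\Vert^2\big),\qquad
W\,\E\Vert U\Vert^2\leq C\big(u^4b+\tau^{4-p}B\big).
\]
Hence $\E V_1^2\leq C(A^2+A'^2+u^2\sum\Vert\delta\Vert^2)$.

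For $V_2$, we use \eqref{U}, \eqref{Usparse} and, at dense levels, $\Vert\delta\Vert^2w\leq u^4b$. In all cases,
\[
\E V_2^2\leq\sum\Vert\delta\Vert^2\,\E\Vert U\Vert^2\leq C\Big(A'^2+ru^2\sum\Vert\delta\Vert^2\Big).
\]
Together with \eqref{bal}, these bounds yield
\begin{equation}\label{fluc}
\E|\widehat Q_\ell-\E\widehat Q_\ell|\leq C\big(R_\ell+\sqrt{R_\ell Q_\ell}\big).
\end{equation}

\medskip

\noindent\emph{Step 5: the coarse term and the conclusion.} The statistic $\widehat Q^*_{\ell_0}$ is unbiased for $Q^*_{\ell_0}$. At level $\ell_0$, \eqref{basic} gives $\sum v^{p/q}\leq CG^p$. Since $p/q\leq2$,
\[
\E\Big|\sum\langle S_1-\delta,S_2-\delta\rangle\Big|^q\leq C\sum v^2\leq CG^{2q}.
\]
For the linear terms,
\[
\E\Big|\sum\langle\delta,S_j-\delta\rangle\Big|^q\leq C\sum\Vert\delta\Vert^qv\leq CG^q\Big(\sum\Vert\delta\Vert^2\Big)^{q/2}.
\]
The last step uses $\sum v\leq CG^q$ if $p\leq2$, and $\max v\leq CG^2$ if $p>2$. Since $M\asymp M_3$, we have $G^2/(Nk)\asymp N^{-e_3}$. Thus $\widehat Q^*_{\ell_0}$ satisfies \eqref{fluc} with $N^{-e_3}$ and $Q^*_{\ell_0}$ in place of $R_\ell$ and $Q_\ell$.

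By \eqref{coef}, the levels $\ell\geq\ell_0$ outside $\mathcal L$ contribute $O(N^{-e})$ to \eqref{pars}. Summing \eqref{mean} and \eqref{fluc}, with \eqref{sumR} and the Cauchy--Schwarz inequality, gives
\begin{equation}\label{total}
\E T_n\geq\tfrac12\Vert g\Vert_2^2-C\overline\rho_n,\qquad
\E|T_n-\E T_n|\leq C\big(\overline\rho_n+\overline\rho_n^{1/2}\Vert g\Vert_2\big).
\end{equation}
Under $\mathscr H_0$ we have $g=0$ and $\E T_n=0$. Since $\Vert g\Vert_2^2\geq\Delta/L$, both assertions follow from Markov's inequality, on choosing first $C_1$ and then $C_2$ large. \hfill$\square$

\subsection{Proof of Theorem \ref{low}}

Identify $\mathbb R$ with a line in $\mathcal Y$. Let $\mathcal P'$ consist of the laws in $\mathcal P$ with $X$ uniform and $Y$ real, and let $\mathcal P_0'$ be its subset where $m=0$. If two priors give laws of the sample within $\varepsilon$ in total variation, the average rejection probabilities of any test differ by at most $\varepsilon$. The theorem thus follows from the next lemma with $\varepsilon<1-2\alpha$.

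\begin{lem}\label{priors}
For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $n$, there are priors on $\mathcal P_0'$ and on $\{P\in\mathcal P':\Delta\geq c_\varepsilon\underline\rho_n\}$ under which the laws of the sample are within $\varepsilon$ in total variation.
\end{lem}

\noindent\emph{Proof.} We give a construction for each exponent. Fix a nonzero smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,1)^d$, and let $\chi_I$ be its rescaled copy on a cube $I$. At a level with $M$ cubes, a regression function $m=h\sum_I\xi_I\chi_I$ with $\xi_I\in\{-1,0,1\}$ satisfies
\begin{equation}\label{bumps}
\Vert m\Vert_{C^s}\leq ChM^\sigma,\qquad \Delta\geq ch^2\,\#\{I:\xi_I\neq0\}/M .
\end{equation}
The second bound counts only the variance within cubes. Below, $M_1,M_2,M_3$ are as in \eqref{Ms}, and $c_0>0$ is a sufficiently small constant depending on $\varepsilon$.

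\medskip

\noindent\emph{The exponent $e_1$.} This is Ingster's argument. Take $M\asymp M_1$, $h=c_0M^{-\sigma}$ and $Y\in\{-1,1\}$. Compare $m=0$ with the prior under which the $\xi_I$ are independent uniform signs. If $m'$ is an independent copy of $m$, one plus the chi-square divergence equals
\[
\E\Big(1+\int mm'\Big)^n\leq\E\exp\Big(n\int mm'\Big)\leq\exp(n^2h^4/M)\leq\exp(Cc_0^4).
\]
The divergence is small, and $\Delta\asymp n^{-e_1}$.

\medskip

\noindent\emph{The exponent $e_3$.} Take $M\asymp M_3$ and one cube $I$. Put $t=M/n$ if $p\leq2$ and $t=1$ if $p>2$, and let $\tau=(M/t)^{1/p}$. Let
\[
P(Y=\pm\tau\,|\,X=x)=\tfrac t2\big(1\pm\beta\chi_I(x)\big)\one_I(x),
\]
with $Y=0$ otherwise. Then $\E|Y|^p=1$. Compare $\beta=0$ with $\beta=c_0(M/(nt))^{1/2}\leq c_0$. The Kullback divergence between the samples is at most $n\beta^2t/M=c_0^2$. The height of the bump is $h=\tau t\beta\asymp c_0M^{-\sigma}$, so $\Delta\asymp M^{-2\sigma-1}\asymp n^{-e_3}$.

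\medskip

\noindent\emph{The exponent $e_2$: common construction.} Take $M\asymp M_2$ and put
\[
t=\min(1,M/n),\qquad r=\min(1,n/M),\qquad H=Mr^2 .
\]
The definition of $e_2$ gives $H\to\infty$, $M\leq n^2$ for large $n$, and
\begin{equation}\label{height}
H^{-\gamma}t^\nu\asymp M^{-\sigma}.
\end{equation}
An observation with $X=x\in I$ is declared \emph{active} with probability $t\chi_I(x)$. Inactive observations have $Y=0$. The number $j_I$ of active observations in $I$ is binomial with mean at most $r$, so $P(j_I\geq j)\leq r^j/j!$.

Each prior gives the cubes independent types and independent uniform signs $\xi_I$. A type consists of a law $F$ and one of two modes. In a \emph{coherent} cube, each active response is $\xi_I$ times an independent draw from $F$. In an \emph{incoherent} cube, each draw is multiplied by a fresh uniform sign instead. Given the types and the $\xi_I$, this defines a law of $(X,Y)$. The two priors will differ only in the modes.

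Type $0$ has the law $F_0$ that gives mass $\theta_0$ to $\tau=c_0(\theta_0t)^{-1/p}$ and the remaining mass to $0$. It is incoherent under the null prior and coherent under the alternative prior. Every other type will have conditional mean zero under both priors. Thus $m=0$ under the null prior. Under the alternative prior, $m$ has a bump of height
\[
h=\tau\theta_0t=c_0(\theta_0t)^\nu
\]
on each cube of type $0$.

We shall choose $\theta_0$ and the other types so that type $0$ has probability tending to $1$ and the prior mean of $\E|Y|^p$ is at most $Ct\theta_0\tau^p=Cc_0^p$. By Markov's inequality, with prior probability at least $1-Cc_0^p-o(1)$, condition $(\mathscr C_1)$ holds and at least half of the cubes have type $0$. Conditioning the priors on this event changes the laws of the sample by at most $Cc_0^p+o(1)$. It therefore suffices to compare the unconditioned priors.

For this purpose we reveal which observations are active, which can only increase the distance. The design points and the activity marks have the same law under both priors. Given them, responses in different cubes are independent. A cube with $j_I\leq1$ has the same law under both priors, since the two modes agree on a single observation.

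\medskip

\noindent\emph{The exponent $e_2$ for $p\geq2$.} Take $\theta_0=c_0H^{-1/3}$. A cube has type $0$ with probability $1-\theta_0$. Otherwise its active responses are independent and uniform on $\{-\tau,0,\tau\}$, under both priors. The prior mean of $\E|Y|^p$ is at most $2t\theta_0\tau^p$.

Consider a cube with $j\geq2$ active observations. Each of the $3^j$ patterns of responses has probability at least $\theta_03^{-j}$ under the null prior. Its probabilities under the two priors agree if it has at most one nonzero entry, and differ by at most $\theta_0^2$ otherwise. The chi-square divergence of this cube is thus at most $9^j\theta_0^3$. Hence the Kullback divergence of the whole sample is at most
\[
M\theta_0^3\sum_{j\geq2}\frac{(9r)^j}{j!}\leq CH\theta_0^3=Cc_0^3 .
\]
Here $\gamma=\nu/3$, so \eqref{height} gives $h\asymp c_0^{1+\nu}M^{-\sigma}$. By \eqref{bumps}, $(\mathscr C_2)$ holds and $\Delta\asymp n^{-e_2}$.

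\medskip

\noindent\emph{The exponent $e_2$ for $p<2$.} Put
\[
J=\lceil\log n\rceil,\qquad \eta=H^{-1/(2p-1)},\qquad \theta_0=\eta^{p-1}J^{-2},\qquad \theta_l=\frac{l^2}{2J^2}\quad(1\leq l\leq J).
\]
For large $n$ we have $\theta_0<\theta_1$. The Lagrange polynomials $\Lambda_l$ of the nodes $\theta_1,\dots,\theta_J$ then satisfy
\[
|\Lambda_l(\theta_0)|\leq\prod_{\substack{1\leq i\leq J\\ i\neq l}}\frac{i^2}{|i^2-l^2|}=\frac{2\,(J!)^2}{(J-l)!\,(J+l)!}\leq2 .
\]
Let $z_l=(\theta_0/\theta_l)^2\Lambda_l(\theta_0)$. Every polynomial $\Gamma$ of degree at most $J$ that is divisible by $\theta^2$ satisfies
\begin{equation}\label{lag}
\Gamma(\theta_0)=\sum_{l=1}^Jz_l\Gamma(\theta_l),
\end{equation}
as one sees by interpolating $\Gamma(\theta)/\theta^2$. Moreover,
\begin{equation}\label{z}
\sum_l|z_l|\leq C\theta_0^2J^4\to0,\qquad \sum_l|z_l|\theta_l\leq C\theta_0^2J^2=C\theta_0\eta^{p-1}.
\end{equation}

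Give the types $0,1,\dots,J$ probabilities proportional to $1,|z_1|,\dots,|z_J|$. For $l\geq1$, let $F_l$ give mass $\theta_l$ to $\tau$, mass $\eta\theta_l$ to the \emph{large value} $-\tau/\eta$, and the remaining mass to $0$. This law has mean zero, so type $l$ has conditional mean zero in either mode. Under the alternative prior, type $l$ is coherent if $z_l<0$ and incoherent otherwise. Under the null prior these modes are reversed. By \eqref{z}, the prior mean of $\E|Y|^p$ is at most
\[
t\tau^p\Big\{\theta_0+(1+\eta^{1-p})\sum_l|z_l|\theta_l\Big\}\leq Ct\theta_0\tau^p .
\]

Consider a cube with $j$ active observations, where $2\leq j\leq J$, and replace its large values by $0$. For a fixed pattern in $\{-\tau,0,\tau\}^j$, let $\Gamma(\theta)$ be its probability in the coherent mode minus its probability in the incoherent mode, when each entry is nonzero with probability $\theta$. If the pattern has $i$ nonzero entries, then $\Gamma$ is a multiple of $\theta^i(1-\theta)^{j-i}$, and $\Gamma=0$ for $i\leq1$. The difference between its probabilities under the two priors is proportional to $\Gamma(\theta_0)-\sum_lz_l\Gamma(\theta_l)$. This is zero by \eqref{lag}.

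The two samples can therefore be coupled to agree, unless some cube has more than $J$ active observations or a large value occurs in a cube with $j_I\geq2$. Since $\E[j_I\one\{j_I\geq2\}]\leq r^2$, these events have total probability at most
\[
\frac{M}{J!}+CMr^2\eta\sum_l|z_l|\theta_l\leq\frac{n^2}{J!}+CH\eta^{2p-1}J^{-2}\longrightarrow0 .
\]
Finally, $h=c_0H^{-\gamma}t^\nu J^{-2\nu}\asymp c_0M^{-\sigma}J^{-2\nu}$ by \eqref{height}. Thus $(\mathscr C_2)$ holds and, since $4\nu<2$, \eqref{bumps} gives $\Delta\geq c_\varepsilon n^{-e_2}(\log n)^{-2}$.

Choosing the construction with the smallest exponent proves the lemma. \hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

For $p=2$ we have $\nu=1/2$ and $\gamma=1/6$. Then $e_2$ equals $4\sigma/(6\sigma+1)$ for $\sigma\leq1/6$ and $3\sigma/(3\sigma+1)$ for $\sigma\geq1/6$, and it is always smaller than $e_1$. The exponent $e_3=(2\sigma+1)/(2\sigma+2)$ is smaller than $e_2$ exactly when $\sigma>1$, with equality only at $\sigma=1$. This proves (i).

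Now let $1<p\leq4$. If $\sigma\leq\gamma$, then $e_2\geq e_1$ is equivalent to $\gamma\geq1/4$, that is, to $p=4$. If $\sigma\geq\gamma$, it is equivalent to $\sigma(4\nu-2)\geq\nu-2\gamma$. This fails for $p\leq2$. For $p>2$ it reads $6\sigma(p-2)\geq p-1$, which forces $\sigma\geq1/4\geq\gamma$. Also, for $p\geq2$, the inequality $e_3\geq e_1$ is equivalent to $p(2\sigma+1)\geq8\sigma$. Hence $e=e_1$ exactly when $p\geq p^*$.

At $p=4$ we have $e_3>e_1=e$, so $\overline\rho_n=n^{-e_1}$. For $p>4$ the class $\mathcal P$ is smaller, but it still contains the laws with $Y\in\{-1,1\}$ used for $e_1$. This proves (ii) and completes (iii). \hfill$\square$

\subsection{Proof of Theorem \ref{point}}

The set $\mathcal P_0'$ is convex and closed in the Banach space of signed measures with norm $\int(1+|y|^p)\,d|P|$, and its diameter is at most $4$. Fix $\varepsilon>0$. The sets
\[
\{P\in\mathcal P_0':\E_P\phi_n\leq\alpha+\varepsilon\text{ for all }n\geq n_0\},\qquad n_0\geq1,
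\]
are closed and cover $\mathcal P_0'$. By Baire's theorem, one of them contains a relative ball around some $P_0$. Hence there are $\beta\in(0,1)$ and $n_0$ such that, writing $\widetilde P=(1-\beta)P_0+\beta P$,
\begin{equation}\label{baire}
\E_{\widetilde P}\,\phi_n\leq\alpha+\varepsilon\qquad\text{for all }P\in\mathcal P_0'\text{ and }n\geq n_0 .
\end{equation}
The map $P\mapsto\widetilde P$ preserves $\mathcal P'$ and multiplies $\Delta$ by $\beta^2$. A sample from $\widetilde P$ is obtained from a sample from $P$ by replacing each observation, with probability $1-\beta$, by a draw from $P_0$. This operation cannot increase total variation distances.

For (i), apply the map to the two priors of Lemma \ref{priors}. By \eqref{baire}, for large $n$ there is a law in $\mathcal P$ with $\Delta\geq\beta^2c_\varepsilon\underline\rho_n\geq\rho_n$ at which the power is at most $\alpha+2\varepsilon$. Since $\varepsilon$ is arbitrary, (i) follows.

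For (ii), let $X$ be uniform, and let $P_1$ be the law under which $Y=c_0\chi(X)$. Take $c_0\leq1/2$ small enough that $P_1\in\mathcal P'$. Under $P^{(n)}$, let $Y=c_0\chi(X)$ with probability $1-n^{-2}$, and $Y=-(n^2-1)c_0\chi(X)$ otherwise. Then $\E(Y|X)=0$ and $\E|Y|\leq1$, so $P^{(n)}\in\mathcal P_0'$. Samples of size $n$ from $P_1$ and $P^{(n)}$ are within $1/n$ in total variation. By \eqref{baire}, the power at the fixed alternative $\widetilde P_1$ is at most $\alpha+\varepsilon+1/n$ for $n\geq n_0$. \hfill$\square$

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Alpert, B.K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.} 24, 246--262.
\item Bahadur, R.R., Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
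\item Batu, T., Fortnow, L., Rubinfeld, R., Smith, W.D., White, P. (2013). Testing closeness of discrete distributions. \emph{J. ACM} 60.
\item Canonne, C.L., Jain, A., Kamath, G., Li, J. (2022). The price of tolerance in distribution testing. \emph{Proc. COLT}.
\item Chan, S.-O., Diakonikolas, I., Valiant, G., Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. \emph{Proc. SODA}.
\item Cherapanamjeri, Y., Tripuraneni, N., Bartlett, P.L., Jordan, M.I. (2022). Optimal mean estimation without a variance. \emph{Proc. COLT}.
\item Dembo, A., Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Ann. Statist.} 22, 106--117.
\item Diakonikolas, I., Kane, D.M. (2016). A new approach for testing properties of discrete distributions. \emph{Proc. FOCS}.
\item Guerre, E., Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. \emph{Econometric Theory} 18, 1139--1171.
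\item Horowitz, J.L., Spokoiny, V.G. (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. \emph{Econometrica} 69, 599--631.
\item Ingster, Yu.I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. \emph{Math. Methods Statist.} 2.
\item Kim, I., Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30.
\item Lai, T., Zhang, Z., Wang, Y. (2021). A kernel-based measure for conditional mean dependence. \emph{Comput. Statist. Data Anal.} 160, 107246.
\item Laurent, B., Loubes, J.-M., Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. \emph{Electron. J. Stat.} 6, 91--122.
\item Lee, C.E., Zhang, X. (2026). Testing conditional mean independence. arXiv:2611.16227.
\item Lee, C.E., Zhang, X., Shao, X. (2020). Testing conditional mean independence for functional data. \emph{Biometrika} 107, 331--346.
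\item Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\item Li, M., Chen, Y., Wang, T., Yu, Y. (2023). Robust mean change point testing in high-dimensional data with heavy tails. arXiv:2305.18987.
\item Lundborg, A.R., Kim, I., Shah, R.D., Samworth, R.J. (2024). The projected covariance measure for assumption-lean variable significance testing. \emph{Ann. Statist.} 52.
\item Manfoumbi Djonguet, T.K., Nkiet, G.M. (2022). Asymptotic normality of an estimator of kernel-based conditional mean dependence measure. arXiv preprint.
\item Shao, X., Zhang, J. (2014). Martingale difference correlation and its use in high-dimensional variable screening. \emph{J. Amer. Statist. Assoc.} 109, 1302--1318.
\end{list}

\end{document}
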